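# Time-Triggered Traffic Nearly Squares the Optimal Peak AoI of Infinite Uplink Grids under Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single first-come-first-served queue with memoryless service, periodic updates minimize the peak age of information (PAoI). Emara, ElSawy and Bauch argued from an approximate model that interference reverses this rule in large uplink Internet of Things (IoT) networks. We prove a reversal for the exact interacting queues. The network is an infinite linear or square grid of identical links with power-law path loss, Rayleigh fading, persistent retransmission and initially empty queues. Let $e^{-G}$ be the success probability of a link when all devices transmit, and let $G\to\infty$ through the decoding threshold or the density. The spatially averaged PAoI, optimized over the update rate, is $e^{G/2+o(G)}$ under event-triggered (ET) Bernoulli traffic. It is $e^{G+o(G)}$ under time-triggered (TT) traffic with independent uniform offsets. Moreover, on a range of update rates whose endpoints have unbounded ratio, almost surely every ET device has PAoI at most $7/6$ of its mean update interval, whereas every TT device has infinite PAoI. This collapse is a long-run effect of very rare offset patterns. Geometric timer jitter of mean $e^{G/2+o(G)}$ removes it.

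## I. Introduction

A sensor can report on a timer or at random instants. For an isolated link the timer is the natural choice, because regular arrivals queue the least. In a large wireless network, however, a device is served more slowly whenever its neighbors have packets, and timers reproduce the same pattern of conflicts in every cycle. Whether this repetition can outweigh the benefit of regularity is a basic design question for IoT networks.

### A. Background

The age of information (AoI) was introduced in [1] and its peak version in [2]. The principle that deterministic arrivals minimize delay is classical [3]. Talak, Karaman and Modiano [4] proved its counterpart for the PAoI of the first-come-first-served (FCFS) G/M/1 queue.

Spatiotemporal models add network-wide interference by coupling stochastic geometry with queueing theory [5], [6]. In this framework, Emara, ElSawy and Bauch [7] compared periodic traffic with static random offsets (TT) and Bernoulli traffic (ET). They reported a lower PAoI for ET traffic and attributed it to temporal interference correlation. Periodic traffic with deadlines is modeled in [8]. These analyses decouple the queues by approximation, so they do not decide whether the exact system shows a reversal or how large it can be.

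Rigorous results address other questions. The stability region of finitely many ALOHA queues depends on the arrival law, but this dependence vanishes in the many-user limit of [9]. For static Poisson networks with Bernoulli traffic, sufficient stability conditions are obtained from the full-buffer system and necessary ones from favorable systems [6], [10].

The closest exact work is by Sankararaman, Baccelli and Foss [11]. They prove stability of an infinite grid of queues with Poisson arrivals, in which interference is proportional to queue length. Their proof uses a rate conservation identity specific to that service rule. They also show that very large initial queues can make the network diverge. None of these works establishes a separation between TT and ET traffic in a large network.

### B. Contributions

We keep the fading, protocol and traffic models of [7] and place the links on a grid. This removes a degeneracy: in the exact Poisson model, the spatially averaged PAoI is infinite under both traffic models (Remark 1). Our bounds are non-asymptotic. In the strong-interference limit $G\to\infty$ they give the following.

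- There is a wide range of loads at which every ET device has finite PAoI and every TT device is unstable. The optimal spatially averaged TT PAoI is the optimal ET PAoI raised to the power $2+o(1)$ (Theorem 3).
- The stability frontiers of both traffic models are located. On the square grid, TT traffic has two different frontiers, one for a typical device and one for the spatial average (Theorems 1 and 2).
- Random timer jitter restores the ET guarantee, which identifies the static offsets as the cause (Theorem 4).
- A general criterion proves stability of infinite networks at loads where the full-buffer system is unstable (Lemma 6).

The results concern the long-run behavior of an infinite grid started empty. They do not account for the size of the numerical gap reported in [7].

Several ideas are borrowed. Rare regions of frozen disorder go back to Griffiths [12], and our saturated regions play a role similar to the frozen queues of [11]. Deducing stability from the erosion of finite clusters is in the spirit of Toom [13]. The proof of Lemma 6 combines a quadratic drift argument and Loynes' monotonicity [14], both used in [11], with a chain bound of the kind used for percolation in [15].

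### C. Notation and Organization

The Euclidean norm is $|x|$, and $B_n=\{-n,\dots,n\}^d$. We write $x^+=\max(x,0)$ and $\mathbb 1\{\cdot\}$ for an indicator. Logarithms are natural, and "a.s." means almost surely.

Section II defines the model. Section III proves the instability results and Section IV the stability results. Section V compares the traffic models, and Section VI concludes.

## II. System Model

### A. Spatial & Physical Layer Parameters

Each site $i\in\mathbb Z^d$, with $d\in\{1,2\}$, carries one device and its base station (BS). All links have the same length and transmit power. The mean power that BS $i$ receives from device $j\ne i$, relative to that from its own device, is $g(|i-j|)$. We assume that $g$ is nonincreasing, $0<g\le1$, and $\sum_{x\ne0}g(|x|)<\infty$.

The main example is the *power-law model*. Each BS lies at distance $r$ from its device, perpendicular to the grid, as beside a road or above a floor. With path-loss exponent $\eta>2$,
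$$g(s)=(1+s^2/r^2)^{-\eta/2}.\tag{1}$$

The fading gains $h_{ij}$ are unit-mean exponential and independent across links and slots. If $A$ is the set of transmitting devices, the packet of $i\in A$ is decoded when
$$h_{ii}>\theta\sum_{j\in A\setminus\{i\}}h_{ij}\,g(|i-j|),$$
where $\theta>0$ is the decoding threshold. Given $A$, these events are independent and have probabilities
$$p_i(A)=\exp\Big(-\sum_{j\in A}J(j-i)\Big),\tag{2}$$
where $J(x)=\log(1+\theta g(|x|))$ for $x\neq0$ and $J(0)=0$.

The total interference weight and the weight of one row are
$$G=\sum_{x\in\mathbb Z^d}J(x),\qquad L=\sum_{k\in\mathbb Z}J(k\mathbf e_1).$$
Thus $e^{-G}$ is the full-buffer success probability, and $L=G$ when $d=1$. Let $R\ge1$ be the least integer with $\sum_{x\notin B_R}J(x)\le1$, and put
$$N=(2R+1)^d,\qquad \Lambda=1+\log(1+\theta)+\log N .$$

The *strong-interference limit* means model (1) with either $\theta\to\infty$ at fixed $r$, or $r\to\infty$ at fixed $\theta$. The second case is densification, since $r$ is measured in grid spacings. With $a=r\theta^{1/\eta}$, we have for $x\neq 0$
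$$J(x)=\log\big(1+(\theta^{-2/\eta}+|x/a|^2)^{-\eta/2}\big).$$
Hence $G/a^d$ and $L/a$ are Riemann sums with positive finite limits. Also $J(x)\le(a/|x|)^\eta$, so $R$ grows at most polynomially in $a$. Therefore
$$G\to\infty,\qquad L=\Theta(G^{1/d}),\qquad \Lambda=O(\log G).\tag{3}$$

### B. Temporal & MAC Layer Parameters

Let $T$ be a positive integer, and let $\xi_i(t)\in\{0,1\}$ indicate a new packet at device $i$ in slot $t\ge1$.

- Under *TT traffic*, $\xi_i(t)=\mathbb 1\{t\equiv\beta_i \bmod T\}$. The offsets $\beta_i$ are independent and uniform on $\{0,\dots,T-1\}$.
- Under *ET traffic*, the $\xi_i(t)$ are independent Bernoulli variables with mean $1/T$.

Buffers are infinite and FCFS. A device is *active* if its queue is nonempty and *idle* otherwise. Active devices transmit in every slot, and a packet leaves only when it is decoded. With independent uniform variables $U_i(t)$ on $[0,1]$, the queues satisfy $Q_i(0)=0$ and
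$$Q_i(t+1)=\big(Q_i(t)-\mathbb 1\{U_i(t)\le p_i(A_t)\}\big)^++\xi_i(t+1),\tag{4}$$
where $A_t=\{j:Q_j(t)>0\}$.

The right side of (4) is nondecreasing in all queues, arrivals and interference gains. By induction, deleting packets, silencing devices or lowering these gains can only shorten the queues. We call this *monotonicity*.

### C. Age of Information

Suppose that the $k$-th packet of device $i$ is generated in slot $t_k$ and delivered in slot $t_k'$. Its waiting time is $W_k=t'_k-t_k+1$, and the corresponding age peak is $t_k-t_{k-1}+W_k$. When packets arrive at long-run rate $1/T$, the PAoI of the device is
$$\Delta_i=T+\limsup_{n\to\infty}\frac1n\sum_{k=1}^nW_k .$$

By the spatial ergodic theorem, the spatially averaged PAoI is $\bar\Delta=\mathbb E\Delta_0$. Likewise, the fraction of devices with a given property is the probability that device $0$ has it. Device $i$ is *unstable* if $Q_i(t)\to\infty$.

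**Lemma 1.** *Let packets arrive at device $i$ at long-run rate $1/T$. If $i$ is unstable, then $\Delta_i=\infty$. If $\limsup_t t^{-1}\sum_{u\le t}Q_i(u)\le q<\infty$, then $\Delta_i\le T(1+q)$.*

*Proof.* The first claim follows from $W_k\ge Q_i(t_k)$. For the second, the queue rises by at most one per slot, so $\sum_{u\le t}Q_i(u)\ge Q_i(t)^2/2$. Hence $Q_i(t)=o(t)$ and $t'_n/n\to T$. Finally, $\sum_{k\le n}W_k\le\sum_{u\le t'_n}Q_i(u)$. ∎

## III. Macroscopic Large Scale Analysis

This section finds sets of devices whose mutual interference keeps them backlogged forever. The first lemma serves both traffic models. Under TT traffic it holds conditionally on the offsets.

**Lemma 2.** *Let $S$ and $P$ be disjoint finite sets. Suppose that all devices in $P$ are a.s. unstable and that $p_i(S\cup P)<1/T$ for every $i\in S$. Under TT traffic, suppose also that $P\neq\emptyset$ or that the devices in $S$ share one offset. Then all devices in $S$ are a.s. unstable.*

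*Proof.* Let $\bar p=\max_{i\in S}p_i(S\cup P)$. Consider an auxiliary network with the same inputs that contains only the queues of $S$, while the devices in $P$ always transmit. Let $E_k$ be the event that all its queues diverge when it starts empty in slot $kT$. We first show that $\mathbb P(E_0)>0$.

By the strong law of large numbers, the sums
$$\sum_{u=1}^t\big(\xi_i(u)-\mathbb 1\{U_i(u-1)\le\bar p\}\big),\qquad i\in S,$$
tend to $+\infty$. So for some integer $M\ge1$, with positive probability they all stay above $-M$. The same holds for the sums shifted by $MT$ slots, and this shifted event is independent of the auxiliary queues in slot $MT$.

With positive probability, those queues are all at least $M$. Under ET traffic, it suffices that every device in $S$ receives a packet in each of the slots $1,\dots,MT$ and that $U_i(u)>\bar p$ for $i\in S$ and $u<MT$. Under TT traffic with a common offset, the second condition alone suffices. If $P\ne\emptyset$, require instead $U_i(u)>p_i(P)$, which is possible because $p_i(P)<1$.

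When both events occur, induction shows that all of $S$ remains active and that each queue is at least $M$ plus its shifted sum. Thus $\mathbb P(E_0)>0$.

The events $E_k$ are time shifts of $E_0$, so by ergodicity a.s. infinitely many occur. Choose one with $kT$ later than the last idle slot of any device in $P$. From then on, the true queues dominate the auxiliary ones. ∎

**Remark 1.** This proof does not use the grid. In the Poisson model of [7], there is positive probability that $k$ isolated BSs lie near the vertices of a small regular polygon, that their link lengths lie in $[1,2]$, and that their devices share one offset. For any power control factor in $[0,1]$, all relative gains within this group are at least $3^{-\eta}$. Lemma 2 applies once $(1+\theta3^{-\eta})^{k-1}>T$. The exact spatial average is therefore infinite for all $\theta$ and $T$, under both traffic models. Dense clusters are the known obstruction to stability in Poisson networks [10].

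### A. TT Traffic

Define
$$T_S=\exp\big(G-6\sqrt{G\Lambda}\big).$$
In a large region with a common offset, all devices become active together. Idleness spreads inward from the boundary at bounded speed, and each new cycle erases its progress.

**Lemma 3.** *Let $T\le T_S$. If all devices in $i+B_{RT}$ have the same offset, then device $i$ is a.s. unstable.*

*Proof.* Since $T\ge1$, we have $G\ge36\Lambda$. Put $m=\lfloor\sqrt{G/\Lambda}\rfloor$ and $p_0=e^{1-G}(1+\theta)^m$. By (2), $p_j(A)\le p_0$ whenever at most $m$ devices in $j+B_R$ are idle. Moreover,
$$\log(NTp_0)\le\Lambda+m\Lambda-6\sqrt{G\Lambda}\le-4\sqrt{G\Lambda}.\tag{5}$$

Consider a cycle of $T$ slots that begins with the common arrival. Call device $j$ *lucky* if $U_j(t)\le p_0$ in some slot of the cycle. Call the cycle *calm* if no cube $j+B_R$ with $j\in i+B_{RT}$ contains more than $m$ lucky devices. A union bound and (5) give
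$$\mathbb P(\text{not calm})\le(2RT+1)^d(NTp_0)^{m+1}\le NT^2e^{-4G}.$$

We claim that in slot $u\in\{1,\dots,T\}$ of a calm cycle, every idle device in $i+B_{R(T-u+1)}$ is lucky. For $u=1$, none of them is idle. Suppose that the claim holds for $u$, and let $j\in i+B_{R(T-u)}$ be idle in slot $u+1$. If $j$ was idle in slot $u$, it is lucky. Otherwise it succeeded in slot $u$. All idle devices in $j+B_R$ were then lucky, so there were at most $m$ of them. Hence the success probability of $j$ was at most $p_0$, and $j$ is lucky.

It follows that in a calm cycle, device $i$ succeeds only when $U_i(t)\le p_0$. Its number of departures in any cycle is thus at most
$$\#\{t:U_i(t)\le p_0\}+T\,\mathbb 1\{\text{not calm}\}.$$
These bounds are independent and identically distributed (i.i.d.) across cycles. Their mean is at most
$$Tp_0+NT^3e^{-4G}\le e^{-4\sqrt{G\Lambda}}+e^{\Lambda-G}<1 .$$
One packet arrives per cycle, so $Q_i(t)\to\infty$ a.s. ∎

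Such regions are extremely rare, but their effect is not local. At the loads below, a backlogged strip can drain only from its ends, and two unstable regions close both ends however far apart they are.

**Lemma 4.** *Under TT traffic with $T\le T_S$ and $T<e^{(G+L)/2}$, a.s. every device is unstable.*

*Proof.* Let $d=2$. By symmetry, the half-plane $\{x_2\ge0\}$ has total weight $(G+L)/2$. Choose $n$ such that
$$\sum_{x\in B_n,\;x_2\ge0}J(x)>\log T.\tag{6}$$

Disjoint translates of $B_{n+RT}$ have a common offset independently and with positive probability. So a.s. there are integers $a<-n$ and $b>n$ such that each of the translates centered at $a\mathbf e_1$ and $b\mathbf e_1$ has a common offset. Fix such offsets. By Lemma 3, all devices in
$$P=(a\mathbf e_1+B_n)\cup(b\mathbf e_1+B_n)$$
are a.s. unstable.

Let $S=([a,b]\times[-n,n])\setminus P$. For each $i\in S$, the set $S\cup P$ contains the closed upper half or the closed lower half of $i+B_n$. By (6), $p_i(S\cup P)<1/T$. Lemma 2 shows that device $0\in S$ is a.s. unstable. Translation invariance gives the same for every device.

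For $d=1$, choose $n$ with $\sum_{x\in B_n}J(x)>\log T$ and take $S=[a,b]\setminus P$. ∎

### B. ET Traffic

The ET counterpart uses a finite set that sustains itself without outside help.

**Lemma 5.** *Under ET traffic with $T<e^{G/2}$, a.s. every device is unstable.*

*Proof.* We use the standard passage from average degree to minimum degree. Let $w(S)=\sum_{\{i,j\}\subset S}J(i-j)$. Since $w(B_n)/|B_n|\to G/2$, some finite $S$ satisfies $w(S)>|S|\log T$. Take an inclusion-minimal such set, which is nonempty.

For each $i\in S$, minimality gives
$$\sum_{j\in S}J(j-i)=w(S)-w(S\setminus\{i\})>\log T.$$
Now apply Lemma 2, with $P=\emptyset$, to every translate of $S$. ∎

## IV. Microscopic Queueing Theory Analysis

When $T<e^G$, the queues deep inside a large active cluster grow while its boundary drains. Meanwhile, new packets join clusters together. The next lemma controls this competition in a general setting.

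Fix positive integers $R_0$ and $\rho$, and put $N_0=(2R_0+1)^d$. Consider queues on $\mathbb Z^d$ with $Z(0)=0$ that alternate a service step and an arrival step:
$$Z_i'(t)=f\big(Z_i(t),\mathcal A_i(t),V_i(t)\big),\qquad Z_i(t+1)=Z'_i(t)+\rho\,\zeta_i(t+1).\tag{7}$$
Here $\mathcal A_i(t)=\{x\in B_{R_0}:Z_{i+x}(t)>0\}$. The families $V$ and $\zeta$ are independent, each is i.i.d. Bernoulli, and $\mathbb E\zeta_i(t)=\varepsilon$. The function $f$ takes nonnegative integer values, is nondecreasing in each argument, and satisfies $f(0,\cdot,\cdot)=0$.

Fix $\kappa\in\mathbb R^d$ with $|\kappa\cdot x|\le1$ on $B_{R_0}$. For a finitely supported configuration $z$, let
$$F_\pm(z)=\sum_iz_i\,e^{\pm\kappa\cdot i},\qquad H_\pm(z)=\sum_{i:\,z_i>0}e^{\pm\kappa\cdot i}.$$

**Lemma 6.** *Suppose that for some $\gamma\in(0,1]$ and every finitely supported $z$, the outcome $z'$ of one service step satisfies, for both signs,*
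$$F_\pm(z')\le F_\pm(z)\ \text{ always},\qquad \mathbb E F_\pm(z')\le F_\pm(z)-\gamma H_\pm(z).\tag{8}$$
*If $\varepsilon\le\gamma/(128\rho^2N_0)$, then a.s. for every $i$,*
$$\limsup_{t\to\infty}\frac1t\sum_{u\le t}Z_i(u)\le\frac{64\rho^2\varepsilon}{\gamma}.$$

*Proof.* See Appendix A. ∎

### A. TT Traffic

On the square grid, the strip condition of Lemma 4 is nearly necessary for the collapse to reach a typical device.

**Lemma 7.** *Let $d=2$. For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that TT traffic with $T\ge C_\delta\,e^{(G+L)/2+9\Lambda}$ satisfies $\mathbb P(\Delta_0\le4T)\ge1-\delta$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *In the grid model of Section II with TT traffic, the following hold a.s.*

1. *If $T\le T_S$, a positive fraction of the devices is unstable and $\bar\Delta=\infty$.*
2. *If also $T<e^{(G+L)/2}$, which is automatic for $d=1$, then $\Delta_i=\infty$ for every $i$.*
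3. *If $d=2$ and $T\ge C_\delta e^{(G+L)/2+9\Lambda}$, at least a fraction $1-\delta$ of the devices has $\Delta_i\le4T$.*
4. *If $T\ge2e^G$, then $\Delta_i\le T+\frac32e^G$ for every $i$.*

*Proof.* The offset pattern of Lemma 3 has positive probability. So parts 1–3 follow from Lemmas 1, 3, 4 and 7.

For part 4, note that $p_i(A)\ge e^{-G}$ for every $A$. Each queue is therefore dominated by an isolated queue with period $T$ and i.i.d. geometric service times, of mean $e^G$ and variance $\sigma^2\le e^{2G}$. By Kingman's bound [16], the mean time before service in that queue is at most $\sigma^2/(2(T-e^G))\le e^G/2$. Adding the mean service time proves the claim. ∎

### B. ET Traffic

Define
$$T_E=348\,N^4e^{G/2}.$$
A device at either end of a finite active set sees at most half of the total interference weight. This is enough to verify (8).

**Lemma 8.** *Under ET traffic with $T\ge T_E$, a.s. for every $i$,*
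$$\limsup_{t\to\infty}\frac1t\sum_{u\le t}Q_i(u)\le \frac{T_E}{2NT}.$$

*Proof.* Let $\varphi(x)=x$ for $d=1$ and $\varphi(x)=x_1+(R+1)x_2$ for $d=2$. On $B_R\setminus\{0\}$ we have $1\le|\varphi|\le N$. Call the other sites of $i+B_R$ the neighbors of $i$. An active site $i$ is *exposed* if its active neighbors all have smaller $\varphi$, or all have larger $\varphi$.

Since $J(x)=J(-x)$, an exposed site succeeds with probability at least $\mu=e^{-G/2-1}$. Let $Z$ be the system with the same arrivals in which a packet leaves $i$ exactly when $i$ is exposed and $U_i(t)\le\mu$. By induction, $Q\le Z$. The system $Z$ has the form (7), with $R_0=R$, $\rho=1$, $\varepsilon=1/T$ and $V_i(t)=\mathbb 1\{U_i(t)>\mu\}$.

Take $\kappa\cdot x=\varphi(x)/N$. Service never increases $F_\pm$, and the expected decrease of $F_+$ is $\mu\sum_{j\text{ exposed}}e^{\kappa\cdot j}$.

From any active site $i$ of a finite configuration, step repeatedly to an active neighbor with larger $\varphi$. The walk ends at an exposed site $j$. If $k=\varphi(j)-\varphi(i)$, it has at most $k$ steps, so $i-j\in B_{Rk}$. For given $j$ and $k$, at most $2Rk+1$ sites $i$ meet both conditions. Hence
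$$H_+\le\sum_{j\text{ exposed}}e^{\kappa\cdot j}\sum_{k\ge0}(2Rk+1)e^{-k/N}.$$
The inner sum is at most $2RN^2+N+1\le N^3$. The same argument applies to $H_-$, so (8) holds with $\gamma=\mu/N^3$. Since $128e<348$, Lemma 6 applies and gives the bound $64N^3/(\mu T)\le T_E/(2NT)$. ∎

**Theorem 2.** *In the grid model of Section II with ET traffic, the following hold a.s. If $T<e^{G/2}$, then $\Delta_i=\infty$ for every $i$. If $T\ge T_E$, then for every $i$,*
$$\Delta_i\le T+\frac{T_E}{2N}\le\frac76\,T .$$

*Proof.* Combine Lemmas 1, 5 and 8, and use $N\ge3$. ∎

## V. Comparative Results

### A. Stability Frontiers and Optimal PAoI

The table lists the critical values of $\log T$ given by Theorems 1 and 2 in the strong-interference limit. Below the first frontier every device is unstable. Above it, at least a fraction $1-\delta$ has finite PAoI, for any fixed $\delta>0$. The second frontier separates $\bar\Delta=\infty$ from $\bar\Delta<\infty$.

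| Traffic | Typical device | Spatial average |
|---|---|---|
| ET, $d=1,2$ | $G/2+O(\log G)$ | $G/2+O(\log G)$ |
| TT, $d=1$ | $G+O(\sqrt{G\log G})$ | $G+O(\sqrt{G\log G})$ |
| TT, $d=2$ | $(G+L)/2+O(\log G)$ | $G+O(\sqrt{G\log G})$ |

Let $\Delta^*_{\rm ET}$ and $\Delta^*_{\rm TT}$ be the infima of $\bar\Delta$ over $T$ for the two traffic models.

**Theorem 3.** *Consider the grid model of Section II.*

1. *If $T_E\le T\le T_S$ and $T<e^{(G+L)/2}$, then a.s. every device has $\Delta_i\le\frac76T$ under ET traffic and $\Delta_i=\infty$ under TT traffic. In the strong-interference limit this range is nonempty, and the ratio of its endpoints is $e^{(1/2-o(1))L}$.*
2. *We have $e^{G/2}\le\Delta^*_{\rm ET}\le2T_E$ and $T_S\le\Delta^*_{\rm TT}\le5e^G$. In the strong-interference limit,*
$$\Delta^*_{\rm TT}=(\Delta^*_{\rm ET})^{2+o(1)} .$$

*Proof.* The a.s. statements follow from Theorems 1 and 2. By (3), $\log T_E=G/2+O(\log G)$ and $\log T_S=G-o(G)$. The upper endpoint of the range is therefore $T_S$ for $d=1$, and eventually $e^{(G+L)/2}$ for $d=2$. Since $\log G=o(L)$, part 1 follows.

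For part 2, the lower bounds follow from the instability statements and $\bar\Delta\ge T$. For the upper bounds, take $T=\lceil T_E\rceil$ in Theorem 2 and $T=\lceil2e^G\rceil$ in Theorem 1. ∎

**Remark 2.** A separation survives bounded irregularity. Let BS $i$ lie within distance $D$ of site $i$. Let each device be nearest to its own BS, at a distance in $[r_1,r_2]$ with $r_1>0$, and use full path-loss inversion. With $s=|i-j|$ and $D'=2D+r_2$, the relative gains lie between
$$g_1(s)=\Big(\frac{r_1}{s+D'}\Big)^\eta\quad\text{and}\quad g_2(s)=\min\Big\{1,\Big(\frac{r_2}{(s-D')^+}\Big)^\eta\Big\}.$$
As $\theta\to\infty$, the ratio of the two total weights tends to $(r_2/r_1)^d$. If this is below $2$, the range $T_E(g_2)\le T\le T_S(g_1)$ is eventually nonempty. On it, by monotonicity, every ET device has $\Delta_i\le\frac76T$. Under TT traffic, every device is unstable for $d=1$, and a positive fraction is unstable for $d=2$.

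**Remark 3.** The offset pattern in Lemma 3 has probability $T^{1-(2RT+1)^d}$. The collapse proved here may therefore need far more devices and slots than a simulation can contain. We do not estimate its time scale.

### B. Timer Jitter

Randomizing timers is a familiar remedy for synchronization [17], and here it restores stability. Fix an integer $T_J\le T$. After generating a packet, a device waits $T-T_J$ slots. It then generates its next packet with probability $1/T_J$ per slot, independently of everything else. The mean update interval is still $T$. The initial waits may be arbitrary, even identical.

**Theorem 4.** *In the grid model with jittered timers and $T_E\le T_J\le T$, a.s. $\Delta_i\le\frac76T$ for every $i$.*

*Proof.* The arrivals are obtained from ET traffic of rate $1/T_J$ by deleting the packets that fall in the waiting periods. By monotonicity and Lemma 8, every time-averaged queue is at most $1/(2N)\le1/6$. Lemma 1 completes the proof. ∎

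For example, take the linear grid with $T=\lfloor T_S\rfloor$ in the strong-interference limit. Exact timers make every device unstable. Jitter of mean $T^{1/2+o(1)}$ gives every device a finite PAoI at the same update rate.

## VI. Conclusion

On infinite uplink grids under strong interference, the advantage of ET traffic proposed in [7] holds for the exact queues, and it can separate complete stability from complete collapse. ET traffic is stable down to an update interval of about $e^{G/2}$. TT traffic needs nearly the full-buffer interval $e^G$, on the exponential scale, for a finite spatial average. The cause is the static offsets, which create permanently saturated regions that can keep distant devices backlogged. Timer jitter removes the effect. It remains open to determine the time to collapse, and to compare the PAoI distributions in Poisson deployments, where both spatial averages are infinite.

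## Appendix A: Proof of Lemma 6

Form a graph whose vertices are the pairs $(i,u)$ with $Z_i(u)>0$. Join $(i,u)$ to $(j,u)$ if $i-j\in B_{R_0}$, and join $(i,u)$ to $(i,u+1)$ if $Z'_i(u)>0$.

Write $i\leftrightarrow_tj$ if $(i,t)$ and $(j,t)$ are vertices connected through times at most $t$. The classes of this relation are the *clusters* at time $t$. Write $i\Leftrightarrow_tj$ if, in addition, $Z'_i(t)>0$ and $Z'_j(t)>0$. Its classes are the *residual clusters*. The queues and both relations are nondecreasing in the inputs $(\zeta,V)$.

Let $\psi(x)=\cosh(\kappa\cdot x)$, and put $\|h\|=\sum_x\psi(x)h(x)$ for $h\ge0$. We have $\psi(x+y)\le2\psi(x)\psi(y)$, so $\|h*h'\|\le2\|h\|\|h'\|$. For $y\in B_{R_0}$ we also have $\psi(x+y)\le e\,\psi(x)$. Define
$$v_t=\sum_x\psi(x)\,\mathbb E\big[Z_0(t)Z_x(t)\mathbb 1\{0\leftrightarrow_tx\}\big],$$
$$s_t=\sum_x\psi(x)\,\mathbb E\big[Z_x(t)\mathbb 1\{0\leftrightarrow_tx\}\big].$$
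Define $v'_t$ and $s'_t$ in the same way with $Z'$ and $\Leftrightarrow_t$. Note that $\mathbb EZ_0(t)\le s_t$.

Put $b=64\rho^2\varepsilon$. We prove by induction that $v_t<\infty$ and $s_t\le1/N_0$, and obtain $s_t\le b/\gamma$ on the way. Both quantities vanish at $t=0$. Assume the claim up to time $t$. Then all clusters up to that time are a.s. finite.

**Step 1: service.** Evaluate $F_\pm$ and $H_\pm$ on the restriction of $Z(t)$ to a cluster $C$. Then
$$\sum_{i,j\in C}\psi(i-j)Z_iZ_j=F_+F_-,\qquad \sum_{i,j\in C}\psi(i-j)Z_j=\tfrac12(H_+F_-+H_-F_+).$$
No site of $C$ has an active neighbor outside $C$, so (8) applies to this restriction. Since $F'_\pm\le F_\pm$, we have $F'_+F'_-\le\frac12(F'_+F_-+F_+F'_-)$. Averaging over $V(t)$ gives
$$\mathbb E[F'_+F'_-]\le F_+F_--\tfrac\gamma2(H_+F_-+H_-F_+).$$
Also $H'_\pm\le H_\pm$, because service activates no site.

By translation invariance, a nonnegative quantity attached to the active sites has the same expectation at $0$ as its average over the cluster of $0$. Therefore
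$$v'_t\le v_t-\gamma s_t,\qquad s'_t\le s_t.\tag{9}$$

**Step 2: distinct clusters have disjoint causes.** Let $K$ be the component of a cluster $C$ in the graph up to time $t$. Each earlier time slice of $K$ is a union of clusters linked to the next slice, so $K$ is finite.

Set all inputs $\zeta_i(u),V_i(u)$ with $(i,u)\notin K$ to zero. By induction on $u\le t$, the resulting $Z$ and $Z'$ are unchanged on $K$ and vanish elsewhere. Indeed, $K$ contains all active neighbors of its points, and a positive value $Z'_i(u)$ places $(i,u)$ and $(i,u+1)$ in the same component.

By monotonicity, the inputs on $K$ alone guarantee the connections within $C$ and the observed values of $Z'(t)$ on $C$ as lower bounds. Distinct clusters have disjoint sets $K$.

We can therefore use the van den Berg–Kesten inequality [18]. It states that, for independent Bernoulli variables, the probability that several increasing events are guaranteed by disjoint finite sets of variables is at most the product of their probabilities.

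**Step 3: arrivals.** Split $Z(t+1)$ into *pieces*. Each residual cluster is a piece carrying the masses $Z'(t)$. Each site with $\zeta_i(t+1)=1$ is a separate one-site piece of mass $\rho$. Two pieces *touch* if they contain sites whose difference lies in $B_{R_0}$. Distinct residual clusters never touch.

If $0\leftrightarrow_{t+1}x$, any piece containing $0$ is joined to any piece containing $x$ by a chain of distinct pieces in which consecutive ones touch. A chain consisting of one residual cluster is counted by $v'_t$. Every other chain contains $k\ge1$ distinct arrivals. It has at most one residual cluster before the first arrival, between consecutive arrivals, and after the last.

Assign the end links and the middle links the weights
$$\sigma(x)=\rho\,\mathbb 1\{x=0\}+\sum_{y\in x+B_{R_0}}\mathbb E\big[Z'_0(t)\mathbb 1\{0\Leftrightarrow_ty\}\big],$$
$$\chi(x)=\mathbb 1\{x\in B_{R_0}\}+\sum_{y\in B_{R_0}}\ \sum_{y'\in x+B_{R_0}}\mathbb P(y\Leftrightarrow_ty').$$
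The $k$ arrivals have probability $\varepsilon^k$ and are independent of the past. Write each residual end mass as $\sum_{m\ge1}\mathbb 1\{Z'\ge m\}$ and apply Step 2. Chains with $k$ arrivals then contribute at most
$$\varepsilon^k\big\|\sigma*\chi^{*(k-1)}*\check\sigma\big\|$$
to $v_{t+1}$, where $\check\sigma(x)=\sigma(-x)$.

Since $s'_t\le1/N_0$,
$$\|\sigma\|\le\rho+eN_0s'_t\le4\rho,\qquad \|\chi\|\le eN_0+e^2N_0^2s'_t\le11N_0 .$$
As $22N_0\varepsilon\le1/2$, the sum over $k$ is at most $32\rho^2\varepsilon\sum_{k\ge1}(22N_0\varepsilon)^{k-1}\le b$.

The same chains bound $s_{t+1}$. In that case select one piece containing $0$, and use that its mass at $0$ is at least one. Hence
$$v_{t+1}\le v'_t+b,\qquad s_{t+1}\le s'_t+b.\tag{10}$$

**Step 4: closing the induction.** Deleting the arrivals of the first slot gives a copy of the process delayed by one slot. By monotonicity, $v_t\le v_{t+1}$. With (9) and (10),
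$$v_t\le v_{t+1}\le v_t-\gamma s_t+b .$$
Thus $v_{t+1}<\infty$ and $s_t\le b/\gamma$. Consequently $s_{t+1}\le s_t+b\le2b/\gamma\le1/N_0$, which completes the induction.

**Step 5: time averages.** Extend the inputs to negative times and start the empty system at time $-n$. As $n\to\infty$, queue $i$ increases to a process that dominates $Z_i$. This process is stationary and ergodic, since it is a shift-covariant function of i.i.d. inputs. Its mean is at most $b/\gamma$ by monotone convergence. Birkhoff's ergodic theorem proves the lemma. ∎

## Appendix B: Proof of Lemma 7

Put $\ell=3R^3$. For $v\in\mathbb Z^2$, define a block and its inner disc by
$$D_v=\{i:|i-\ell v|\le2\ell\},\qquad D^\circ_v=\{i:|i-\ell v|\le\ell\}.$$
Then $n=|D_v|\le25\ell^2\le4N^3$, and $D_v^\circ\subset D_w$ whenever $|v-w|\le1$.

**Step 1: the exterior of a large disc.** We claim that if $|y|>\ell$, then
$$\sum_{x\in B_R:\ |y+x|\ge|y|}J(x)\le\frac{G+L}2.\tag{11}$$
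If both $x$ and $-x$ appear in the sum, then $|x\cdot y|\le|x|^2/2\le R^2$. If two linearly independent vectors of $B_R$ had this property, Cramer's rule would give $|y|\le2\sqrt2R^3<\ell$.

So the pairs $\pm x$ counted twice lie on one line through the origin. That line has weight at most $L$, because $g$ is nonincreasing. Counting every pair once gives at most $G/2$, and the repeated pairs add at most $L/2$. This proves (11).

**Step 2: block queues.** Let $\mu=e^{-(G+L)/2-1}(1+\theta)^{-2}$. Divide time into frames of $\tau=2\lceil cn/\mu\rceil$ slots, where $c\ge1$ is an absolute constant chosen below. For large $C_\delta$ we have $\tau\le T$.

Call $v$ *open* if any two devices in $D_v$ have offsets at cyclic distance at least $\tau$. An open block receives at most one packet per frame. Call a frame *faulty* for $v$ if some $i\in D_v$ has $U_i(t)>\mu$ throughout one of its two halves.

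Let $X_v(k)$ be the number of packets that $D_v$ carries into frame $k$, and call these packets *old*. Put $Y_v(k)=(X_v(k)-1)^+$. For open $v$ we always have $Y_v(k+1)\le Y_v(k)+1$.

Suppose that $v$ is open, frame $k$ is not faulty for $v$, and $Y_w(k)=0$ for some $w$ with $|v-w|\le1$. We claim that
$$Y_v(k+1)\le(Y_v(k)-1)^+.\tag{12}$$
It suffices to show that an old packet leaves in each half-frame that begins with one in $D_v$, since then $X_v(k+1)\le(X_v(k)-2)^++1$.

Suppose that none leaves. The disc $D_v^\circ\subset D_w$ holds at most one old packet. There are two cases.

- If $D_v\setminus D_v^\circ$ holds an old packet, let $i$ be a holder in that set nearest to $\ell v$. At most two active devices are strictly nearer: one with an old packet in $D_v^\circ$, and one with the new packet. By (11) and the choice of $R$, $p_i(A_t)\ge\mu$ throughout the half-frame.
- Otherwise, the only old packet belongs to some $i\in D_v^\circ$. The set $i+B_R\subset D_v$ contains at most one other active device, so again $p_i(A_t)\ge\mu$.

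The frame is not faulty, so $i$ succeeds during the half-frame. By FCFS it delivers an old packet. This contradiction proves (12).

**Step 3: a path of open blocks.** Union bounds give
$$\mathbb P(\text{faulty})\le2ne^{-cn}\le2e^{-c},\qquad \mathbb P(v\text{ not open})\le\frac{n^2\tau}{T}\le\frac{256c}{C_\delta}.$$
Blocks with $|v-w|>4$ are disjoint, so both fields of indicators are $4$-dependent. Faults are independent across frames and independent of the offsets.

We use two standard facts.

- For every $\varepsilon>0$, a $4$-dependent $\{0,1\}$-valued field on $\mathbb Z^2$ with sufficiently small means is stochastically dominated by an i.i.d. Bernoulli($\varepsilon$) field [19].
- In i.i.d. site percolation, the probability of an infinite open north-east directed path from the origin tends to one as the density tends to one [20].

Choose $c$ so that the faults are dominated, frame by frame, by i.i.d. Bernoulli variables of mean $\varepsilon=1/6144$. Then choose $C_\delta$ so that, with probability at least $1-\delta$, the origin starts infinite open paths directed both north-east and south-west. Fix such offsets. The two paths form a self-avoiding nearest-neighbor path $(v_j)_{j\in\mathbb Z}$ with $v_0=0$.

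**Step 4: applying Lemma 6.** Consider (7) on $\mathbb Z$ with $R_0=1$, $\rho=2$ and the dominating fault variables as $\zeta$. Let the service step raise an active queue by one if both its neighbors are active, and lower it by one otherwise. This rule is monotone. By Step 2 and induction, $Y_{v_j}(k)\le Z_j(k)$.

Take $\kappa=1$. A maximal run of active sites with right end $j$ changes $F_+$ by at most
$$e^j\Big(-1+\sum_{m\ge1}e^{-m}\Big)=-e^j\,\frac{e-2}{e-1},$$
and it contributes at most $e^{j+1}/(e-1)$ to $H_+$. The same holds for $F_-$ and $H_-$ at the left end. Since $(e-2)/e>1/4$, condition (8) holds with $\gamma=1/4$.

Now $\varepsilon=\gamma/(128\rho^2N_0)$, so Lemma 6 bounds the time average of $Z_0$ by $1/6$. During frame $k$ we have $Q_0(t)\le Y_{v_0}(k)+2$. Lemma 1 gives $\Delta_0\le T(3+1/6)\le4T$. ∎
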